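# EXACT BANDWIDTH CONDITIONS FOR LOCAL PARAMETRIC ESTIMATION OF CONDITIONAL DENSITY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

The local parametric estimator of Hyndman and Yao (2002) estimates a conditional density $g(y|x)$ by fitting the exponential of a polynomial of degree $r$. We determine the bandwidths for which it is consistent and asymptotically normal at a fixed point. We assume stationary data with absolute regularity coefficients $\beta(j)=o(j^{-2})$ and locally bounded joint densities, and that $g$ and the design density $f$ are smooth and positive at the point. The kernels $K$ (bounded, with no flat top) and $W$ (Lipschitz) are symmetric and compactly supported. Among bandwidths with $h,b\to0$ and $nhb\to\infty$, the necessary and sufficient condition is

$$\liminf_{n\to\infty}\ nhb^2f(x)g(y|x)^2\ \ge\ 2[r/2]\,\|K\|_\infty^2\|W\|_\infty .$$

Below this threshold the estimator collapses towards zero with non-vanishing probability. A simple restriction on the coefficients removes the threshold for every $r$.

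*Keywords:* Absolute regularity; Bandwidth selection; Conditioning; Density estimation; Nonlinear least squares; Phase transition

## 1 INTRODUCTION

This paper has two aims. The first is to find exactly when the local parametric estimator of a conditional density has its usual normal limit. The second is to describe how it fails otherwise, and to prevent the failure.

Fan, Yao and Tong (1996) estimated $g(y|x)$ by local polynomial regression of $K_b(Y_i-y)$ on $X_i$, with bandwidths $h$ in the $x$-direction and $b$ in the $y$-direction. Hyndman and Yao (2002) obtained non-negative estimators of every order $r$ by exponentiating the polynomial. Their Theorem 1 asserts asymptotic normality when $nhb\to\infty$ and $\liminf nh^{2r+2}>0$, under a mixing condition which implies $\beta(j)=o(j^{-6})$. Similar constructions were used by Hall, Wolff and Yao (1999) for distribution functions and by Ziegelmann (2002) for volatility functions.

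Later limit theory for non-negative conditional density estimators includes De Gooijer and Zerom (2003), who reweight the Nadaraya–Watson estimator under strong mixing, and Cattaneo *et al.* (2024), who give uniform inference for constrained local polynomial estimators from independent data. Those estimators come from convex problems. The local parametric criterion is not convex, and we know of no work that determines when its global minimiser is consistent.

We answer this question, with the exact constant, under the conditions of Section 2.2. The lower bound on $nh^{2r+2}$ can be dropped, and $\beta(j)=o(j^{-2})$ suffices, given a local bound on joint densities. Some assumption of that last kind is unavoidable (Example 3). For $r=1$ the bandwidths need only satisfy $h,b\to0$ and $nhb\to\infty$. For $r\ge2$ there is a threshold in $nhb^2$, so the original theorem fails on part of its stated range, even for independent data. Restricting the coefficients gives a non-negative estimator of any order which has no threshold.

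The failure is caused by narrow peaks which interpolate a few observations. It recalls the degeneracy of the normal mixture likelihood (Kiefer and Wolfowitz, 1956), although here the criterion is bounded and the peaks may win or lose. We compare competing fits through their level sets, as in the excess mass approach of Müller and Sawitzki (1991) and Polonik (1998). Central limit theorems for kernel sums under comparable mixing rates are well known (Robinson, 1983; El Machkouri, 2011). Our contribution is the analysis of the global minimiser.

Section 2 defines the estimators and states the results. Section 3 discusses the choice of bandwidths, and Section 4 gives three examples. Proofs are in the Appendix.

## 2 ESTIMATION OF CONDITIONAL DENSITIES

Let $(X_i,Y_i)$, $1\le i\le n$, be observations from a strictly stationary process in $\mathbb R^2$. Write $f$ for the density of $X_i$ and $g(y|x)$ for the conditional density of $Y_i$ given $X_i=x$. The point $(x,y)$ and the integer $r\ge1$ are fixed. For kernels $K$ and $W$, put $K_b(v)=K(v/b)/b$ and $W_h(u)=W(u/h)/h$.

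### 2.1 Two Non-negative Estimators

The criterion of Hyndman and Yao (2002), with the exponential link, is

$$R_1(\theta)=\sum_{i=1}^n\Big\{K_b(Y_i-y)-\exp\Big(\sum_{j=0}^r\theta_j(X_i-x)^j\Big)\Big\}^2W_h(X_i-x).\tag{2.1}$$

The **local parametric estimator** is $\hat g_1(y|x)=\exp(\hat\theta_0)$, where $\hat\theta$ minimises $R_1$ over $\mathbb R^{r+1}$. When the infimum is not attained, $\hat\theta$ may be any point with $R_1(\hat\theta)\le\inf R_1+1$. Our results hold for every measurable choice.

The **restricted estimator** $\tilde g_1(y|x)$ is defined in the same way, but subject to

$$h^j|\theta_j|\le1,\qquad j=1,\dots,r.\tag{2.2}$$

The intercept remains free. Neither estimator is rescaled to integrate to one.

### 2.2 Asymptotic Properties

Let $m=[r/2]$ be the integer part of $r/2$, and put $r_1=2m+2$. Let

$$\beta(j)=\sup_{i\ge1}E\sup_{A\in\mathcal F_{i+j}^\infty}|P(A|\mathcal F_1^i)-P(A)|,$$

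where $\mathcal F_i^k$ is generated by the observations with indices from $i$ to $k$. We use the following conditions.

**(C1)** $f(x)>0$ and $g(y|x)>0$. The density $f$ is continuous at $x$, and differentiable there if $r$ is even. The function $g(y|\cdot)$ has $r_1$ continuous derivatives near $x$. Both $g$ and $g^{(2)}=\partial^2g/\partial y^2$ are jointly continuous near $(x,y)$.

**(C2)** $K$ and $W$ are symmetric probability densities vanishing outside $[-1,1]$. The kernel $K$ is bounded, and $W$ is Lipschitz on $\mathbb R$.

**(C3)** $j^2\beta(j)\to0$. On fixed neighbourhoods of $(x,x)$ and $(x,x,y)$, the vectors $(X_0,X_j)$ and $(X_0,X_j,Y_j)$ have densities bounded uniformly in $j\ge1$. For some $j_0$, the same holds for $(X_0,Y_0,X_j,Y_j)$ near $(x,y,x,y)$, uniformly in $j\ge j_0$.

**(C4)** $h\to0$, $b\to0$ and $nhb\to\infty$.

Any compact supports can be reduced to $[-1,1]$ by rescaling. For independent data, (C3) follows from (C1). The lag $j_0$ allows $X_i$ to be a past value of $Y_i$ (Example 2).

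Put $\mathbf u=(1,u,\dots,u^r)^\top$, $e_1=(1,0,\dots,0)^\top$ and $S=\int\mathbf u\mathbf u^\top W(u)\,du$. The equivalent kernel is $W^*(u)=e_1^\top S^{-1}\mathbf u\,W(u)$. Define

$$\tau_r^2=\int K^2\int (W^*)^2,\qquad \zeta_r=\int u^{r_1}W^*(u)\,du,\qquad \mu_2=\int v^2K(v)\,dv .$$

With $\Lambda(z)=\log g(y|z)$, let

$$\mathcal B_r=\zeta_r\,g(y|x)\times\begin{cases}\dfrac{\Lambda^{(r+1)}(x)}{(r+1)!},& r\text{ odd},\\[3mm] \dfrac{\Lambda^{(r+2)}(x)}{(r+2)!}+\dfrac{\Lambda^{(r+1)}(x)}{(r+1)!}\Big\{\dfrac{f'(x)}{f(x)}+2\Lambda'(x)\Big\},& r\text{ even}.\end{cases}$$

Finally, with $\|\cdot\|_\infty$ the essential supremum, put

$$\rho_n=\frac{nhb^2f(x)\,g(y|x)^2}{\|K\|_\infty^2\|W\|_\infty}.$$

We say that $K$ has *no flat top* if $\{v:K(v)=\|K\|_\infty\}$ has Lebesgue measure zero.

**THEOREM 1** *Assume (C1)–(C4).*

*(i) Suppose that $r=1$, or that $\liminf\rho_n>2m$, or that $\liminf\rho_n=2m$ and $K$ has no flat top. Then $R_1$ attains its infimum with probability tending to one, and*

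$$\begin{aligned}\hat g_1(y|x)-g(y|x)={}&(nhb)^{-1/2}\Big\{\frac{g(y|x)}{f(x)}\Big\}^{1/2}\tau_r\,\mathcal N_n\\&+h^{r_1}\mathcal B_r+b^2\frac{\mu_2}{2}g^{(2)}(y|x)+o_p(h^{r_1}+b^2),\end{aligned}\tag{2.3}$$

*where $\mathcal N_n$ converges in distribution to $N(0,1)$.*

*(ii) If $\liminf\rho_n<2m$, then $\hat g_1(y|x)$ is not consistent.*

*(iii) The restricted estimator $\tilde g_1(y|x)$ satisfies (2.3) for every $r\ge1$, with no condition on $\rho_n$.*

Thus, under (C1)–(C4) and for a kernel $K$ with no flat top, three statements are equivalent: $\hat g_1$ is consistent, (2.3) holds, and $\liminf\rho_n\ge2[r/2]$. The next theorem describes the estimator below the threshold.

**THEOREM 2** *Assume (C1)–(C4), $r\ge2$ and $\rho_n\to\rho\in[0,2m)$.*

*(i) There is $c>0$ such that $\liminf P\{\hat g_1(y|x)\le\delta\}\ge c$ for every $\delta>0$.*

*(ii) If $\rho<m$, then $\max_{1\le j\le r}h^j|\hat\theta_j|\to\infty$ in probability. If in addition $r\le3$ or $\rho=0$, then $\hat g_1(y|x)\to0$ in probability.*

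*(iii) If $\rho>m$ and the observations are independent, there is $c>0$ such that $\liminf P\{|\hat g_1(y|x)-g(y|x)|\le\delta\}\ge c$ for every $\delta>0$.*

*Remark 1* The constant can be understood as follows. Measure the reduction of $R_1$, relative to the zero fit, in units of the largest reduction that one observation can provide. A smooth fit gains about $\rho_n$ units. A polynomial of degree $r$ can instead form $m$ narrow peaks, and each peak can interpolate two responses whose $X$-values are adjacent. When $nhb^2$ is of order one, adjacent pairs of non-zero responses occur with non-vanishing probability, but triples do not. The peaks therefore gain between $m$ and $2m$ units.

*Remark 2* For odd $r$, (2.3) is expansion (2.5) of Hyndman and Yao (2002). For even $r$ their bias needs two corrections: the leading factorial is $(r+2)!$, and there is a term in $f'/f+2\Lambda'$. The part involving $f'/f$ is familiar from local polynomials of even degree (Fan and Gijbels, 1996).

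*Remark 3* Lemma 1 of Hyndman and Yao (2002) examines the estimating equation on compact sets, which does not exclude the escape in Theorem 2(ii). Their theorem might instead be read as a statement about a suitable local minimiser. Theorem 1(iii) covers this reading, because (2.2) is inactive with probability tending to one. Their second estimator equals the local linear estimator whenever the latter is positive, so it is not affected by the threshold.

## 3 BANDWIDTH SELECTION

For $r\ge2$, Theorem 1 places an asymptotic lower limit on $b$, namely

$$b_*=\frac{\|K\|_\infty}{g(y|x)}\Big\{\frac{2[r/2]\,\|W\|_\infty}{nhf(x)}\Big\}^{1/2}.$$

Under (C1)–(C4), and if $K$ has no flat top, (2.3) holds exactly when $\liminf b/b_*\ge1$. This limit has order $(nh)^{-1/2}$, whereas (C4) requires only that $b$ be of larger order than $(nh)^{-1}$.

Balancing the terms of (2.3) gives $h\asymp n^{-2/(5r_1+2)}$ and $b\asymp h^{r_1/2}$, the orders recommended by Hyndman and Yao (2002). Then $\rho_n\asymp n^{3r_1/(5r_1+2)}\to\infty$, so these orders are valid for the global minimiser. The threshold matters when $b$ is made small to reduce bias, and it is highest where $g(y|x)$ is small. The restricted estimator has the same first order bias and variance without this limitation.

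## 4 EXAMPLES

*Example 1* Let the observations be independent and uniform on the unit square, with $x=y=1/2$, so that $g(y|x)=1$. Take Epanechnikov kernels, $r=2$, $h=n^{-1/6}$ and $b=\lambda n^{-5/12}$. The conditions of Hyndman and Yao (2002) hold for every $\lambda>0$, and $\rho_n=64\lambda^2/27$.

- If $\lambda^2\ge27/32$, then (2.3) holds.
- If $27/64<\lambda^2<27/32$, the estimator is near 0 and near 1, each with probability bounded away from zero.
- If $\lambda^2<27/64$, the estimator converges in probability to 0.

*Example 2* Let $\{Y_i\}$ be a stationary Markov chain with bounded transition density and $\beta(j)=o(j^{-2})$, and let $X_i=Y_{i-k}$ with $k\ge1$. Up to four distinct coordinates of the chain have a joint density bounded by a common constant. Hence (C3) holds with $j_0=k+1$.

*Example 3* Let $\xi_i$ be independent and uniform on the unit square, and let $\eta_i$ be independent fair Bernoulli variables, independent of the $\xi_i$. The process $(X_i,Y_i)=\xi_{i+\eta_i}$ is stationary and 1-dependent, and consecutive observations coincide with probability $1/4$. The variances of the kernel sums are asymptotically $3/2$ times their values under independence. A mixing rate alone therefore cannot give the variance in (2.3).

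## 5 APPENDIX: PROOFS OF THEOREMS 1 AND 2

Conditions (C1)–(C4) are in force throughout, and $n$ is large. The letters $c,C$ denote positive constants independent of $n$, and "whp" means with probability tending to one. All statements also hold along subsequences. Write

$$g=g(y|x),\quad N=nhf(x),\quad a=\|K\|_\infty,\quad\omega=\|W\|_\infty,\quad\Theta=a^2\omega/b^2,\quad T=8g.$$

Then $Nb\to\infty$ and $Ng^2=\rho_n\Theta$. We may assume $K\le a$ everywhere. Put

$$U_i=(X_i-x)/h,\qquad V_i=(Y_i-y)/b,\qquad w_i=W(U_i),\qquad Z_i=K(V_i)/b.$$

An observation is a *point* if $|U_i|\le1$, and a *hit* if also $|V_i|\le1$. We locate it at $U_i$. By (C3), the locations are almost surely distinct. Intervals lie in $[-1,1]$ unless stated otherwise. For an interval $I$, we write $|I|$ for its length, $\#I$ for its number of points and $\sum_I$ for a sum over them.

The letter $P$, when not a probability, denotes a polynomial of degree at most $r$, and $\|P\|$ is its supremum norm on $[-1,1]$. Define

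$$G(\phi)=\sum_iw_i\{2Z_i\phi(U_i)-\phi(U_i)^2\},\qquad \Psi_t(I)=\sum\nolimits_Iw_i(Z_i-t).$$

If $P(u)=\sum_j\theta_jh^ju^j$, then $hR_1(\theta)=\sum_i w_iZ_i^2-G(e^P)$. The fitted polynomial therefore maximises $G(e^P)$, to within $h$ if no maximum exists. Let $G^*=\sup_PG(e^P)$.

We use three standard facts.

**(F1)** Functions of two observations $j$ steps apart, each bounded by one, have covariance at most $4\beta(j)$ in absolute value.

**(F2)** (Berbee, 1979.) Take $k$ blocks of consecutive observations, separated by gaps of length at least $q$. On an enlarged probability space there are independent blocks, with the same individual laws, which all equal the originals with probability at least $1-k\beta(q)$.

**(F3)** (Maurer, 2003.) For independent $\xi_j\ge0$ and $t>0$,
$$P\Big\{\sum\xi_j\le\sum E\xi_j-t\Big\}\le\exp\Big\{-t^2\Big/\Big(2\sum E\xi_j^2\Big)\Big\}.$$

### 5.1 Kernel Sums

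Functions on $[-1,1]$ or $[-1,1]^2$ are extended by zero.

**LEMMA 1** *(a) For bounded measurable $\psi$ and any finite index set $\mathcal A$,*
$$\operatorname{Var}\sum_{i\in\mathcal A}\psi(U_i)\le C|\mathcal A|h\|\psi\|_\infty\|\psi\|_1,\qquad \operatorname{Var}\sum_{i\in\mathcal A}\psi(U_i,V_i)\le C|\mathcal A|hb\|\psi\|_\infty\|\psi\|_1.$$

*(b) Uniformly over functions $\psi$ on $[-1,1]$ whose absolute value and total variation are bounded by a fixed constant,*
$$N^{-1}\sum_i\psi(U_i)=\int\psi+o_p(1),\qquad N^{-1}\sum_i\psi(U_i)Z_i=g\int\psi+o_p(1).$$

*(c) If $\psi_n$ are uniformly bounded on $[-1,1]^2$ and converge pointwise to $\psi$, then*
$$(Nb)^{-1/2}\sum_i\{\psi_n(U_i,V_i)-E\psi_n(U_i,V_i)\}\xrightarrow{d} N\Big(0,\ g\iint\psi^2\Big).$$

*Proof* (a) Normalise so that $\|\psi\|_\infty=1$, and put $\pi=h\|\psi\|_1$ or $\pi=hb\|\psi\|_1$ respectively. Every covariance is bounded by $C\pi$. At lags $j\ge j_0$, (C3) and (F1) give the bound $C\min(\pi^2,j^{-2})$, whose sum over $j$ is at most $C\pi$.

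(b) For the indicator of a fixed interval $[-1,u]$, use (a) and (C1). Monotonicity in $u$ and continuity of the limits give uniformity over all intervals. A function of bounded variation is a difference of bounded non-negative monotone functions, and each of these is an integral of indicators of intervals.

(c) Put $\pi=hb$. By (C3), the covariances at lags $1\le j<j_0$ are $O(h\pi)$. For each $\varepsilon>0$, the remaining ones have absolute sum at most
$$C\varepsilon\pi+C\sum_{j>\varepsilon/\pi}\beta(j)=C\varepsilon\pi+o(\pi).$$
So the sum over any index set $\mathcal A$ has variance $|\mathcal A|\pi\{f(x)g\iint\psi^2+o(1)\}$, uniformly in $\mathcal A$.

Use blocks of length $p=\lceil\varepsilon_nn^{1/3}\rceil$ and gaps of length $q'=\lceil\varepsilon_n^2n^{1/3}\rceil$. Let $\varepsilon_n\to0$ so slowly that $q'\to\infty$ and $n\beta(q')/p\to0$. The $o(n)$ indices outside complete blocks are negligible, and by (F2) we may treat the blocks as independent.

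It remains to check Lindeberg's condition. For those $n$ with $\pi>n^{-1/3}$, each centred block sum is $O(p)=o\{(n\pi)^{1/2}\}$. For the other $n$ we have $p\pi\to0$. A block with $L$ hits then has centred sum at most $C(L+1)$ in absolute value, which can exceed $\varepsilon(n\pi)^{1/2}$ only if $L\ge2$. Its truncated second moment is therefore at most
$$CE\{L(L-1)\}\le Cp(h\pi+p\pi^2)=o(p\pi).\qquad∎$$

The next lemma shows that the ends of the smoothing window contribute little.

**LEMMA 2** *Let $\mathcal E$ be the class of intervals containing $-1$ or $1$. Then*
$$\int_T^\infty\sup_{I\in\mathcal E}\Psi_t(I)_+\,dt=O_p(1/b)=o_p(N).$$

*Proof* We treat intervals containing $-1$; the other end is the same. Choose $l_n$ with $1/N\le2^{-l_n}<2/N$. For $0\le l\le l_n$, choose nested intervals $I_l\ni-1$ with $I_0=[-1,1]$ and $\int_{I_l}W=2^{-l}$. Since $W$ is Lipschitz and $W(-1)=0$, we have $\sup_{I_l}W\le C2^{-l/2}$.

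Put $A_l=\sum_{I_l}w_i$ and $A_l'=\sum_{I_l}w_iZ_i$. Lemma 1(a) gives
$$\operatorname{Var}A_l\le CN2^{-3l/2},\qquad\operatorname{Var}A_l'\le C(N/b)2^{-3l/2}.$$
Also $EA_l\sim N2^{-l}$ uniformly in $l$, and $EA_l'\le2gN2^{-l}$. By Chebyshev's inequality, $A_l\ge N2^{-l-1}$ for all $l\le l_n$, except with probability at most $C\sum_l2^{l/2}/N\to0$.

On this event, if $I_{l+1}\subset I\subset I_l$, then
$$\Psi_t(I)\le A_l'-tN2^{-l-2}\le A_l'-EA_l'-(t-T)N2^{-l-2}.$$
The integral of the positive part over $t\ge T$ is at most $2^{l+1}(A_l'-EA_l')^2/N$. This has mean at most $C2^{-l/2}/b$, and the sum of these means is $O(1/b)$.

Intervals inside $I_{l_n}$ contribute at most $\sum_{I_{l_n}}w_iZ_i^2/2$, whose mean is also $O(1/b)$. ∎

### 5.2 Clusters of Hits

Put $q=\lceil n^{1/3}\rceil$, so that $n\beta(q)/q\to0$. Two distinct observations are *near* if their time indices differ by at most $3q$. The *span* of a set of points is $\#I$ for the smallest closed interval $I$ containing it.

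Let $Q_0(M)$ count the ordered near pairs of hits with span at most $M$. For $l=2,3$, let $Q_l(M)$ count the ordered $l$-tuples of distinct hits, no two of them near, with span at most $M$.

**LEMMA 3** *There are events $\Omega_n$, with $P(\Omega_n)\to1$, for which the following hold.*

*(a) If $|I|=D/N$ with $D\ge1$, then $P(\#I\le D/4,\ \Omega_n)\le\exp(-c\sqrt D)$.*

*(b) Uniformly in $M\ge1$, and for $l=2,3$,*
$$E\{Q_0(M)1_{\Omega_n}\}\le CqhbM,\qquad E\{Q_l(M)1_{\Omega_n}\}\le CNb^lM^{l-1}.$$
*If $Q_2$ counts only hits with $V_i$ in a set of Lebesgue measure $\lambda$, its bound gains a factor $\lambda^2$.*

*Proof* Divide time into segments of length $q$, coloured cyclically with four colours. Deleting one colour leaves blocks of length at most $3q$, separated by gaps of length $q$. Apply (F2) for each of the four deletions, and let $\Omega_n$ be the event that all four couplings succeed. Any three indices avoid some colour. On $\Omega_n$ we may therefore examine any given pair or triple using independent blocks.

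Fix one deletion and omit up to three further blocks. Let $\xi_j$ be the numbers of points which the remaining blocks place in an interval of length $D/N$, where $1\le D\le2N$. These blocks contain $(3/4+o(1))n$ indices, so $\sum E\xi_j\ge D/2$. By (C3),
$$\sum E\xi_j^2\le C(D+qD^2/n)\le CD^{3/2}.$$
Hence (F3) gives $P(\sum\xi_j\le D/4)\le\exp(-c\sqrt D)$, which proves (a).

Now condition on the blocks containing a given pair or triple. If its locations have range $D/N$, the probability that its span is at most $M$ is bounded by
$$\chi(D)=1\{D<4M\}+\exp(-c\sqrt D).$$
For $l=2,3$, the integral of this bound over the locations in $[-1,1]^l$ is at most
$$CN^{1-l}\int_0^\infty D^{l-2}\chi(D)\,dD\le C(M/N)^{l-1}.$$

If no two indices are near, they lie in different blocks. On the event that all are hits, their locations then have density at most $C(hb)^l$. Summing over at most $n^l$ tuples gives the bound for $Q_l$. Restricting $V_i$ replaces $b$ by $\lambda b$.

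For a near pair the corresponding density is at most $Ch^2b$. This follows from (C3) within a block, and from independence otherwise. There are $O(nq)$ near pairs, which gives the bound for $Q_0$. ∎

Let $\Gamma_t$ be the supremum of $\Psi_t(I)_+$ over intervals with at least three hits. Let $\Pi_t$ be the same supremum over intervals with at most two hits. Empty suprema are zero.

**LEMMA 4** $\displaystyle\int_T^\infty\Gamma_t\,dt=o_p(N+\Theta)$.

*Proof* We first ignore the weights. Let $\Delta_t$ be the supremum of $(\sum_IZ_i-t\,\#I/2)_+$ over intervals with at least three hits, and fix $\eta>0$. By Lemma 1(b), whp all intervals with $\#I>\eta N$ satisfy $\sum_IZ_i\le2g\,\#I$. They contribute nothing when $t\ge T$.

Consider an interval with $L\ge3$ hits and $M/2<\#I\le M$, where $M\le2\eta N$ is a power of two. Suppose it contains $Q$ ordered near pairs of hits. If $Q\ge L(L-1)/6$, then $L^2\le9Q$. Otherwise the number of ordered triples of its hits having no near pair is at least
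$$L(L-1)(L-2)-3(L-2)Q\ge L^3/9 .$$
In both cases
$$L^2\le L_M^2:=9Q_0(M)+\{9Q_3(M)\}^{2/3}.$$
Such intervals contribute to $\int_T^\infty\Delta_t\,dt$ at most
$$\int_0^\infty(aL_M/b-tM/4)_+\,dt=2a^2L_M^2/(b^2M).$$
By Lemma 3 and Jensen's inequality, the sum of these bounds has expectation on $\Omega_n$ at most
$$C\sum_M\big(qh/b+N^{2/3}M^{1/3}\big)\le Cqhb^{-1}\log n+C\eta^{1/3}N.$$
The first term is $o(N+\Theta)$, because $N+\Theta\ge c\sqrt N/b$ and $qh\log n/\sqrt N\to0$. Since $\eta$ is arbitrary,

$$\int_T^\infty\Delta_t\,dt=o_p(N+\Theta).\tag{5.1}$$

To restore the weights, let $C_W$ be the Lipschitz constant of $W$ and again fix $\eta>0$. An interval $I$ with at least three hits falls into one of three cases.

*Case 1: $\sup_IW>2\eta$ and $|I|>\eta/C_W$.* Then $\int_IW\ge\eta^2/C_W$. By Lemma 1(b), whp $\Psi_t(I)\le0$ for all such $I$ and all $t\ge T$.

*Case 2: $\sup_IW>2\eta$ and $|I|\le\eta/C_W$.* Then $\inf_IW\ge\frac12\sup_IW$, so $\Psi_t(I)\le\omega\Delta_t$.

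*Case 3: $\sup_IW\le2\eta$.* Let $\nu(v)$ be the number of components of $\{W>v\}$. Its integral over $v>0$ is half the total variation of $W$, and so is finite. Every interval $J$ satisfies $\sum_J(Z_i-t)\le\Delta_t+2(a/b-t)_+$. Writing $w_i=\int_0^{2\eta}1\{w_i>v\}\,dv$, we obtain
$$\Psi_t(I)\le\{\Delta_t+2(a/b-t)_+\}\int_0^{2\eta}\nu(v)\,dv.$$

Integrate over $t$, apply (5.1), and let $\eta\to0$. ∎

It remains to study $H=2\int_T^\infty\Pi_t\,dt$.

**LEMMA 5** *(a) $H\le2\Theta$.*

*(b) Fix an integer $M\ge2$. On the event that no pair of hits has span at most $M$, we have $H\le\{1+4/M+o_p(1)\}\Theta$.*

*(c) Fix $0<\delta<a/4$. Whp, either $H\le\{2-\delta/(3a)\}\Theta$, or some pair of hits with span 2 has $K(V_i)>a-\delta$ at both members.*

*Proof* Part (a) follows from $\Pi_t\le2\omega(a/b-t)_+$.

An interval with at most two hits has $N^{-1}\sum_IZ_i\le2a/(Nb)\to0$. By Lemma 1(b), its length is $o_p(1)$, uniformly over such intervals. The oscillation of $W$ on it is therefore also $o_p(1)$.

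In (b), an interval with two hits has at least $M$ points. Hence, uniformly in $0\le t\le a/b$,
$$\Pi_t\le\omega(a/b-t)+\omega(2a/b-Mt)_++o_p(1/b).$$
Since $\Pi_t=0$ for $t>a/b$, integration gives (b).

For (c), suppose there is no such pair, and let $s=tb\in[a/3,a/2]$. For an interval with at most two hits, $b\Psi_t(I)$ is at most

- $\omega(a-s)$, if there is at most one hit;
- $\omega(2a-\delta-2s)$, if there are two hits and one has $K(V_i)\le a-\delta$;
- $\omega(2a-3s)+o_p(1)$, if there are two hits and a third point.

Whp each of these is at most $2\omega(a-s)-\omega\delta$. Integrating over this range of $t$ lowers the bound in (a) by $a\omega\delta/(3b^2)=\delta\Theta/(3a)$. ∎

### 5.3 Comparison of Competing Fits

**LEMMA 6** *(a) For fixed $B$, uniformly over $\|P\|\le B$,*
$$N^{-1}G(e^P)=g^2-\int(e^P-g)^2W+o_p(1).$$

*(b) For each $\varepsilon>0$ there is $B$ such that, whp,*
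$$\sup_{\|P\|\ge B}G(e^P)\le mH+\varepsilon(N+m\Theta).$$

*Proof* Part (a) follows from Lemma 1(b). For (b), put $\phi=e^P$ and $\phi_T=\min(\phi,T)$. The identity $2Z\phi-\phi^2=2\int_0^\phi(Z-t)\,dt$ gives

$$G(\phi)=G(\phi_T)+2\int_T^\infty\sum_{I\in\mathcal C_t}\Psi_t(I)\,dt,\tag{5.2}$$

where $\mathcal C_t$ is the set of components of $\{\phi>t\}\cap[-1,1]$.

At most two components contain an endpoint of $[-1,1]$. Call the others *interior*. Each interior component contains a local maximum of $P$, and a non-constant $P$ has at most $m$ local maxima on $\mathbb R$. Each interior component also satisfies $\Psi_t(I)\le\Pi_t+\Gamma_t$. By Lemmas 2 and 4, the last term of (5.2) is therefore at most
$$mH+o_p(N+m\Theta),$$
uniformly in $P$.

The total variation of $\phi_T$ is at most $rT$. So Lemma 1(b) gives, uniformly in $P$,
$$N^{-1}G(\phi_T)=\int(2g\phi_T-\phi_T^2)W+o_p(1).$$
The function $2g\phi_T-\phi_T^2$ is negative where $\phi\ge T$, is at most $2g\eta$ where $\phi\le\eta$, and never exceeds $g^2$. For fixed $\eta>0$, the measure of $\{u\in[-1,1]:\eta<\phi(u)<T\}$ tends to zero as $\|P\|\to\infty$. Indeed, every limit point of $P/\|P\|$ is a non-zero polynomial, which has finitely many roots. Choosing $\eta$ small and then $B$ large, we obtain

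$$\sup_{\|P\|\ge B}G(\phi_T)\le\varepsilon N/2\quad\text{whp}.\tag{5.3}$$

This proves (b). ∎

**LEMMA 7** *Let $m\ge1$, $\rho_n\to\rho<\infty$ and $0<\varepsilon<1$.*

*(a) Whp, $G^*\ge m(1-\varepsilon)\Theta$.*

*(b) If $\rho>0$, then $\liminf P\{G^*\ge2m(1-\varepsilon)\Theta\}>0$.*

*Proof* Call a hit *good* if $w_iZ_i^2>(1-\varepsilon)\Theta$. This requires $(U_i,V_i)$ to lie in a fixed set of positive measure. By Lemma 1(a), the number of good hits tends to infinity in probability.

Take good hits at $u_1,\dots,u_m$, and let $P_0$ interpolate their values of $\log Z_i$. As $\lambda\to\infty$, the function $\exp\{P_0-\lambda\prod_j(u-u_j)^2\}$ retains those responses and tends to zero at every other point. Its value of $G$ tends to the sum of $w_iZ_i^2$ over the chosen hits. This proves (a).

Suppose instead that there are $m$ disjoint pairs $u_j,u_j'$ of good hits, each with span 2. As in the construction of cyclic polytopes (Gale, 1963), the product $\prod_j(u-u_j)(u-u_j')$ is positive at every other point. Use it in place of $\prod_j(u-u_j)^2$, with $P_0$ of degree at most $2m-1$. This gives $G^*\ge2m(1-\varepsilon)\Theta$. For (b), we show that such pairs exist with probability bounded away from zero.

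Here $Nb^2\asymp1$, so $hb=O(n^{-1/2})$ and $b\ge cn^{-1/2}$. Divide $[-1,1]$ into $\lceil N\rceil$ equal *cells*. Take $k=[n/(p+q)]$ time blocks of length $p=\lceil n^{2/5}\rceil$, separated by gaps of length $q$. Let $\mathcal R$ be the set of remaining indices. Then $|\mathcal R|=o(n)$, $phb\to0$ and $kb\to\infty$.

*Step 1: whp no cell contains two hits and a third point with index in $\mathcal R$.* By (C3), the expected number of near pairs of hits sharing a cell is $O(nqh^2b/N)=O(qhb)=o(1)$. For hits which are not near, use the four couplings of Lemma 3. On $\Omega_n$, triples lying in three different blocks of the relevant coupling have expected number
$$O(n^2|\mathcal R|h^3b^2/N^2)=O(|\mathcal R|/n)=o(1).$$
Triples in which the third point shares a block with one of the hits have expected number $O(n^2qh^3b/N^2)=O(qhb)=o(1)$.

*Step 2: the $k$ blocks supply the pairs.* By (F2) we may treat these blocks as independent. Let $\pi_J$ be the probability that a block has a good hit and that its earliest good hit lies in cell $J$. Then $\pi_J\le Cb/k$. If $L$ is the number of good hits in a block, Lemma 1(a) gives
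$$\sum_J\pi_J=P(L>0)\ge(EL)^2/EL^2\ge c\,phb\ge cNb/k.$$
Consequently at least $cN$ cells have $\pi_J\ge cb/k$, for a suitably small $c$.

Call a cell *clean* if the blocks place exactly two points in it, each being the earliest good hit of its block. Let $D$ count the clean cells, and write $(D)_l=D(D-1)\cdots(D-l+1)$. Different clean cells use different blocks, so
$$E(D)_l\le\Big(\sum_Jk^2\pi_J^2\Big)^l\le C^l.$$
In particular $E\{(D)_m^2\}\le C$.

For a lower bound, choose $m$ distinct cells with $\pi_J\ge cb/k$. A block has a point in their union with probability $O(1/k)$. By (C3), it has two or more with probability $O(k^{-2})=o(b/k)$. Assign two blocks to each cell, all $2m$ distinct. Require each assigned block to have its earliest good hit in its cell and no other point in the union. Require all other blocks to avoid the union. This event has probability at least
$$(cb/k)^{2m}(1-C/k)^k.$$
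There are at least $ck^{2m}$ assignments, giving disjoint events, and at least $cN^m$ choices of cells. Hence $E(D)_m\ge c(Nb^2)^m\ge c$. By the Cauchy–Schwarz inequality, $P(D\ge m)\ge c$.

By Step 1, whp no clean cell contains a further point. The two hits in each clean cell then have span 2. ∎

The last lemma shows that a fit with large coefficients must give up one peak to remain bounded away from zero at $x$.

**LEMMA 8** *Let $m\ge1$, $\rho_n=O(1)$ and $\delta,\varepsilon>0$. Whp, every $P$ with $e^{P(0)}>\delta$ satisfies*
$$G(e^P)\le\max\{Ng^2,(m-1)H\}+\varepsilon\Theta.$$

*Proof* Here $N=O(\Theta)$. By Lemma 6(a), it suffices to treat $\phi=e^P$ with $\|P\|\ge B$ and $G(\phi)\ge0$, for a large fixed $B$. Lemmas 5(a) and 6 give $G^*\le Cb^{-2}$ whp. Therefore

$$\sum_iw_i\phi(U_i)^2=4G(\phi/2)-2G(\phi)\le Cb^{-2}.\tag{5.4}$$

Put $d=b^{-3/4}/N$, which tends to zero. Since $Nbd\to0$, whp there is no hit in $[-d,d]$. Also $Nd\ge cN^{3/8}$. Apply Lemma 3(a) to a partition of $[-1,1]$ into $O(N)$ intervals with lengths between $d/(32r^2)$ and $d/(16r^2)$. It follows that, whp, every interval of length $d/(8r^2)$ contains at least $cb^{-3/4}$ points. We work on these events and fix $0<\eta<\omega/2$.

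*Step 1: if $|J|=d$, and $\phi>\delta$ and $W\ge\eta/2$ on $J$, then*

$$\sup_J\phi\le Cb^{-5/6}.\tag{5.5}$$

Markov's inequality for polynomials states that $\sup_J|F'|\le2r^2\sup_J|F|/|J|$ when $F$ has degree at most $r$. Apply it to $F=P-\log\delta$, which is positive on $J$. It shows that $F\ge\frac34\sup_JF$ on a subinterval of length $d/(8r^2)$. There $\phi\ge\delta^{1/4}(\sup_J\phi)^{3/4}$. So (5.4) gives $b^{-3/4}(\sup_J\phi)^{3/2}\le Cb^{-2}$, which is (5.5).

*Step 2: for $t\ge\eta/b$, at most $m-1$ interior components in $\mathcal C_t$ contain a hit with $w_i\ge\eta$.* Consider such a hit. We have $W\ge\eta/2$ on $[U_i-d,U_i+d]$, while $\phi(U_i)>\eta/b$ exceeds the bound in (5.5). Thus the component of $\{u\in\mathbb R:\phi(u)>\delta\}$ containing $U_i$ lies within distance $d$ of $U_i$. It does not contain zero, since $|U_i|>d$.

Suppose that $m$ interior components contain such hits. They account for all local maxima of $P$. The component of $\{u\in\mathbb R:\phi(u)>\delta\}$ containing zero then has no local maximum, so it is unbounded and contains $[0,1]$ or $[-1,0]$.

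By symmetry, each of these halves contains a fixed interval on which $W\ge\eta$. By (5.5), $|P|\le C\log(1/b)$ on one of these fixed intervals. Equivalence of norms on polynomials of degree at most $r$ gives $|P'|\le C\log(1/b)$ on $[-1,1]$. But $P$ falls from above $\log(\eta/b)$ to $\log\delta$ within distance $d=o(1)$ of $U_i$. This is a contradiction.

*Step 3.* Return to (5.2). By Lemmas 2 and 4, components containing an endpoint or at least three hits contribute $o_p(\Theta)$. Consider the remaining components. Levels $T\le t<\eta/b$ contribute at most $4m\eta\omega a/b^2$. At each higher level, Step 2 bounds their total by
$$(m-1)\Pi_t+2m\eta(a/b-t)_+.$$
Hence
$$G(\phi)\le G(\phi_T)+(m-1)H+m\eta(4/a+2/\omega)\Theta+o_p(\Theta).$$
Take $\eta$ small, and use (5.3) with $B$ large. ∎

### 5.4 Proofs of the Theorems

*Proof of Theorem 1(i) and (iii).* We first locate the minimiser and then expand it.

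*Step 1: consistency.* For $\varepsilon>0$, consider the event

$$mH+\varepsilon(N+m\Theta)\le(1-\varepsilon)Ng^2.\tag{5.6}$$

The constant fit has $G(g)=Ng^2+o_p(N)$. So, apart from an event of vanishing probability, (5.6) and Lemma 6(b) imply that $G^*$ is attained and that all maximisers lie in a fixed ball. On that ball, the limit in Lemma 6(a) is continuous and has the unique maximiser $P\equiv\log g$. Thus the fitted polynomial $\hat P$ satisfies

$$P\{\text{(5.6) holds and }\|\hat P-\log g\|>\delta\}\to0\quad\text{for every }\delta>0.\tag{5.7}$$

If $m=0$, (5.6) holds for small $\varepsilon$. If $m\ge1$, we may pass to a subsequence along which $\rho_n\to\rho\in[2m,\infty]$. When $\rho>2m$, Lemma 5(a) gives (5.6) for small $\varepsilon$ and all large $n$.

When $\rho=2m$, let $\lambda_\delta$ be the measure of $\{K>a-\delta\}$. Since $K$ has no flat top, $\lambda_\delta\to0$ as $\delta\to0$. By Lemma 3, the exceptional pair in Lemma 5(c) exists with probability at most
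$$CNb^2\lambda_\delta^2+Cqhb+o(1)\le C\lambda_\delta^2+o(1).$$
In its absence, whp (5.6) holds for some $\varepsilon$ depending on $\delta$. Now let $\delta\to0$. In every case the maximum is attained whp, and $\|\hat P-\log g\|\to0$ in probability.

For the restricted estimator, suppose more generally that $\|P-P(0)\|\le B'$ for a fixed $B'$. Then
$$G(e^P)\le2e^{P(0)+B'}\sum_iw_iZ_i-e^{2P(0)-2B'}\sum_iw_i .$$
By Lemma 1(b) there is a constant $C'$ such that, whp,

$$G(e^P)\le Ng^2/2\quad\text{whenever }\|P-P(0)\|\le B'\text{ and }|P(0)|\ge C'.\tag{5.8}$$

Under (2.2) we may take $B'=r$. Lemma 6(a) again shows that a maximiser exists whp and that $\|\hat P-\log g\|\to0$ in probability. In particular, (2.2) is whp inactive. The remaining steps apply to both estimators.

*Step 2: a deterministic centre.* Put $\varpi(z)=f(z)g(y|z)^2$. Let $P_n$ be the projection of $\Lambda(x+hu)$ onto polynomials of degree at most $r$ in $L^2\{W(u)\varpi(x+hu)\,du\}$. The normalised Gram matrix
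$$S_n=\int\mathbf u\mathbf u^\top W(u)\frac{\varpi(x+hu)}{\varpi(x)}\,du$$
converges to $S$. Let $E_n(u)$ be the remainder in the degree $r$ Taylor expansion of $\Lambda(x+hu)$. Projection preserves polynomials, so $\|P_n-\Lambda(x+h\,\cdot)\|=O(h^{r+1})$ and
$$P_n(0)-\Lambda(x)=e_1^\top S_n^{-1}\int\mathbf u\,E_n(u)W(u)\frac{\varpi(x+hu)}{\varpi(x)}\,du.$$
For odd $r$, this equals $h^{r+1}\mathcal B_r/g+o(h^{r+1})$.

For even $r$, put $\kappa=\varpi'(x)/\varpi(x)=f'(x)/f(x)+2\Lambda'(x)$. Then
$$S_n=S+h\kappa\tilde S+o(h),\qquad\tilde S=\int u\,\mathbf u\mathbf u^\top W(u)\,du.$$
The moments of $W^*$ of orders $1,\dots,r$ vanish by construction, and that of order $r+1$ vanishes because $W^*$ is even. Hence $e_1^\top S^{-1}\tilde S=0$, and $e_1^\top S_n^{-1}=e_1^\top S^{-1}+o(h)$. It follows that
$$P_n(0)-\Lambda(x)=\int W^*(u)E_n(u)(1+h\kappa u)\,du+o(h^{r+2})=h^{r+2}\mathcal B_r/g+o(h^{r+2}).$$
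For either parity,

$$e^{P_n(0)}=g+h^{r_1}\mathcal B_r+o(h^{r_1}).\tag{5.9}$$

*Step 3: linearisation.* For $P(u)=\gamma^\top\mathbf u$, define
$$s(\gamma)=N^{-1}\sum_iw_i\{Z_i-e^{P(U_i)}\}e^{P(U_i)}\mathbf u_i,$$
where $\mathbf u_i$ is $\mathbf u$ evaluated at $U_i$. Let $\hat\gamma$ and $\gamma_n$ be the coefficient vectors of $\hat P$ and $P_n$. By Step 1, whp $s(\hat\gamma)=0$. The derivative of $s$ is
$$N^{-1}\sum_iw_i\{Z_ie^{P(U_i)}-2e^{2P(U_i)}\}\mathbf u_i\mathbf u_i^\top .$$
By Lemma 1(b), this is $-g^2S+o_p(1)$ uniformly on the segment from $\gamma_n$ to $\hat\gamma$. So $\hat\gamma-\gamma_n=\{g^{-2}S^{-1}+o_p(1)\}s(\gamma_n)$, and

$$e^{\hat P(0)}=e^{P_n(0)}+g^{-1}e_1^\top S^{-1}s(\gamma_n)+o_p(|s(\gamma_n)|).\tag{5.10}$$

Uniformly in $|u|\le1$,
$$E(Z_i|U_i=u)=g(y|x+hu)+\tfrac12b^2\mu_2g^{(2)}(y|x)+o(b^2)$$
and
$$\{g(y|x+hu)-e^{P_n(u)}\}e^{P_n(u)}=g(y|x+hu)^2\{\Lambda(x+hu)-P_n(u)\}+O(h^{2r+2}).$$
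By the definition of $P_n$, the leading term on the last line integrates to zero against $\mathbf uW(u)f(x+hu)$. Since $2r+2>r_1$,

$$Es(\gamma_n)=\tfrac12b^2\mu_2\,g^{(2)}(y|x)\,g\,Se_1+o(b^2+h^{r_1}).\tag{5.11}$$

By Lemma 1(a), $s(\gamma_n)-Es(\gamma_n)=O_p\{(Nb)^{-1/2}\}$, and the part not involving $Z_i$ is $O_p(N^{-1/2})$. Apply Lemma 1(c) with $\psi_n(u,v)=W^*(u)K(v)e^{P_n(u)}/g$. This gives
$$(Nb)^{1/2}g^{-1}e_1^\top S^{-1}\{s(\gamma_n)-Es(\gamma_n)\}\xrightarrow{d}N(0,g\tau_r^2).$$
Together with (5.9)–(5.11), this proves (2.3). ∎

*Proof of Theorem 2.* The fitted polynomial satisfies $G(e^{\hat P})\ge G^*-h$, and $h=o(\Theta)$.

We begin with (ii). By (5.8) and Lemma 6(a), polynomials with $\|P-P(0)\|\le B'$ have $G(e^P)\le\{\rho+o_p(1)\}\Theta$. When $\rho<m$, Lemma 7(a) whp excludes them, for every fixed $B'$. This proves that the coefficients diverge.

If $r\le3$, then $m=1$. By Lemma 8, all fits with $e^{P(0)}>\delta$ have $G(e^P)\le\{\rho+o_p(1)\}\Theta$. Since $\rho<1$, Lemma 7(a) whp excludes them.

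If $\rho=0$, then $Nb^2\to0$ and $qhb\to0$. By Lemma 3, for each fixed $M$, whp no pair of hits has span at most $M$. Lemma 5(b) then gives $H\le\{1+o_p(1)\}\Theta$. By Lemma 8, fits with $e^{P(0)}>\delta$ have $G(e^P)\le\{m-1+o_p(1)\}\Theta$, and Lemma 7(a) whp excludes them. This completes (ii), and also proves (i) for $\rho=0$.

For (i) with $\rho>0$, Lemmas 5(a) and 8 show that fits with $e^{P(0)}>\delta$ satisfy
$$G(e^P)\le\{\max(\rho,2m-2)+o_p(1)\}\Theta.$$
Choose $\varepsilon$ with $2m(1-\varepsilon)>\max(\rho,2m-2)$ and apply Lemma 7(b). The resulting lower bound on the probability does not depend on $\delta$.

For (iii), choose $M$ with $m(1+4/M)<\rho$. Whp there are at most $3N$ points, and hence at most $3MN$ pairs of points with span at most $M$. Given the $X_i$, the points are hits independently, each with probability at most $Cb$. Decreasing events determined by independent Bernoulli variables are positively correlated (Harris, 1960). So the conditional probability that none of these pairs consists of two hits is at least
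$$(1-C^2b^2)^{3MN}\ge c>0.$$
By Lemma 5(b), this event implies (5.6) for a small fixed $\varepsilon$, apart from an event of vanishing probability. The result follows from (5.7). ∎

*Proof of Theorem 1(ii).* The hypothesis forces $m\ge1$. Take a subsequence along which $\rho_n\to\rho<2m$, and apply Theorem 2(i) with $\delta=g/2$. ∎
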